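\documentclass[12pt, reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[left=3.2cm, right=3.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{claim}{\textsc{Claim}}

\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\hP}{\widehat{\mathscr{P}}}
\newcommand{\hZ}{\widehat{Z}}

\title[Expected multi-utility on domains of lotteries]{Expected multi-utility representations on domains of Borel lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent
Let $Z$ be a Polish outcome space, and let $\D$ be an analytic face of the set of Borel lotteries on $Z$ which contains the simple lotteries. We prove that every weakly continuous preorder on $\D$ satisfying the independence axiom has an expected multi-utility representation by Borel utility functions if and only if $Z$ is countable or $\D$ is a countable union of compact convex sets. We also determine when the utility functions can be chosen continuous, bounded, or both. In particular, on the set of all Borel lotteries, the theorem of Dubra, Maccheroni, and Ok holds with Borel utilities exactly when $Z$ is compact or countable. Thus it fails on the real line even if discontinuous Borel utilities are allowed. Lastly, for such preorders over simple lotteries which are monotone with respect to a closed partial order on $Z$, Borel utilities suffice if and only if every antichain of $Z$ is countable.
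\end{abstract}

\maketitle
\thispagestyle{empty}

\section{Introduction}\label{sec:int}

Let $\succsim$ be a preorder on a convex set $\D$ of lotteries over an outcome space $Z$. Suppose that it satisfies the independence axiom and is closed under weak convergence. If $\succsim$ is complete and $\D$ is the set of all Borel lotteries on a separable metric space, then $\succsim$ is represented by the expectation of a bounded continuous function \cite{Grandmont}. If completeness is dropped, as proposed by Aumann \cite{Aumann}, one looks instead for a set $U$ of utility functions such that
\begin{equation}\label{eq:emu}
p\succsim q
\quad \Longleftrightarrow \quad
\forall u \in U, \,\, \E_p[u] \ge \E_q[u],
\end{equation}
for all $p,q \in \D$. Dubra, Maccheroni, and Ok \cite{DMO} found such a set, made of continuous functions, when $\D$ consists of all Borel lotteries on a compact metric space.

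Later work has changed the outcome space or the set of lotteries. Evren \cite{Evren} obtained continuous utilities for compactly supported lotteries under a $\sigma$-compactness hypothesis. He also showed that continuous utilities may not exist for preorders on all Borel lotteries over a noncompact space. Leonetti \cite{Leonetti} considered simple lotteries on a bare set $Z$, with sequential continuity tested against all real functions, and proved that the representation theorem holds exactly when $Z$ is countable. Closely related results for mixture spaces are due to McCarthy, Mikkola, and Thomas \cite{MMT}. Ok and Weaver \cite{OkWeaver} reached all separable metric spaces by replacing continuity with a Lipschitz axiom.

These results leave two questions. First, Evren's counterexample concerns continuous utilities, cf. \cite[footnote 8]{OkWeaver}, whereas \eqref{eq:emu} makes sense for Borel ones. Does the theorem survive on the real line once discontinuous utilities are admitted? Second, is there a single reason why the theorem holds for some sets of lotteries and fails for others?

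We answer both questions for Polish $Z$ and for every analytic set $\D$ of lotteries which contains the simple ones and is closed under forming and decomposing mixtures. \emph{The theorem holds on $\D$ with Borel utilities if and only if $Z$ is countable or $\D$ is a countable union of compact convex sets}, see Theorem \ref{thm:main}. For $Z=\R$, the answer alternates along the following increasing chain of sets of lotteries:

\medskip
\begin{center}
\begin{tabular}{c|c|c|c|c}
simple & compact support & all moments finite & finite mean & all\\
\hline
fails & holds & fails & holds & fails
\end{tabular}
\end{center}
\medskip

\noindent
The corresponding classifications for continuous and for bounded utilities are given in Theorem \ref{thm:variants}.

The positive half develops the Krein--\v{S}mulian method of \cite{DMO, Evren}. The main novelty is the negative half. Given countably many lotteries outside $\D$, we construct a preorder for which every Borel representation contains a function that takes infinite expectation, in a suitable sense, at each of them. A category argument then shows that these lotteries can be chosen so that such a function cannot be integrable on $\D$.

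\subsection{Motivations}
Compact outcome spaces exclude the normal and exponential distributions, a limitation stressed in \cite{OkWeaver}. It passes to the models which are derived from \eqref{eq:emu}, such as cautious expected utility \cite{CDO}. It is therefore useful to know on which sets of lotteries the usual axioms can be relied upon. The same question arises in probability, where relations of the form \eqref{eq:emu} are the integral stochastic orders \cite{Muller}.

One may hope that the counterexamples disappear if more is preferred to less. This turns out to depend on the number of goods. For monotone preferences over money, bounded increasing utilities exist on each of the sets of lotteries considered here. With two goods, there is a monotone weakly continuous preference over simple lotteries whose representations all require nonmeasurable utilities. The dividing line is the existence of an uncountable antichain of outcomes, see Theorem \ref{thm:monotone}.

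\section{Preliminaries and Main results}\label{sec:results}

We work in ZFC, and $\N=\{0,1,2,\ldots\}$. Let $Z$ be a nonempty Polish space. Let $\PP$ be the set of Borel probability measures on $Z$, called \emph{lotteries}, with the topology of weak convergence, and let $\Delta\subseteq \PP$ be the set of simple (finitely-supported) ones. We write $e_z$ for the Dirac measure at $z$ and $e$ for the constant function $1$.

\begin{defi}
A \emph{domain} is a face of $\PP$ containing $\Delta$, that is, a convex set $\Delta\subseteq \D\subseteq \PP$ such that $p,q \in \D$ whenever $p,q \in \PP$ and $\alpha p+(1-\alpha)q \in \D$ for some $\alpha \in (0,1)$. A domain is \emph{convexly $\sigma$-compact} if it is a countable union of compact convex sets.
\end{defi}

Besides $\Delta$ and $\PP$, the discrete lotteries, the compactly supported lotteries, and the lotteries satisfying given moment conditions form domains. A domain is \emph{analytic} if it is a continuous image of a Polish space. This holds for every domain which is a Borel subset of $\PP$.

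\begin{defi}
A binary relation $\succsim$ on a domain $\D$ satisfies the \emph{independence axiom} if, for all $p,q,r \in \D$ and $\alpha \in (0,1)$,
$$
p\succsim q \,\,\,\Longleftrightarrow\,\,\, \alpha p+(1-\alpha)r \succsim \alpha q+(1-\alpha)r.
$$
A \emph{preference} on $\D$ is a preorder which satisfies the independence axiom and is a closed subset of $\D\times \D$.
\end{defi}

A \emph{utility function} for $\D$ is a map $u: Z\to \R$ which is integrable with respect to each $p \in \D$. A nonempty set $U$ of utility functions \emph{represents} $\succsim$ if \eqref{eq:emu} holds for all $p,q \in \D$. We say that \emph{the expected multi-utility theorem holds on $\D$ with Borel utilities} if every preference on $\D$ is represented by a set of Borel utility functions, and similarly for other classes of functions.

\begin{thm}\label{thm:main}
Let $\D$ be an analytic domain. Then the expected multi-utility theorem holds on $\D$ with Borel utilities if and only if $Z$ is countable or $\D$ is convexly $\sigma$-compact.
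\end{thm}

\begin{cor}\label{cor:examples}
With Borel utilities, the expected multi-utility theorem\emph{:}
\begin{enumerate}[label={\rm (\roman*)}]
\item holds on $\PP$ if and only if $Z$ is compact or countable\emph{;}
\item holds on $\Delta$ if and only if $Z$ is countable\emph{;}
\item for $Z=\R$, holds on the compactly supported lotteries and on the lotteries with finite mean, and fails on the lotteries with all moments finite.
\end{enumerate}
\end{cor}

Item (ii) settles the case of simple lotteries under the continuity axiom of \cite{DMO}. It differs from \cite[Theorem 2.4]{Leonetti}, which uses a weaker axiom and excludes all utility functions. Here a representation by bounded functions always exists, by Lemma \ref{lem:cone}, and what fails is measurability.

\begin{thm}\label{thm:variants}
Let $\D$ be a domain.
\begin{enumerate}[label={\rm (\roman*)}]
\item Suppose that $\D$ is analytic. The expected multi-utility theorem holds on $\D$ with continuous utilities if and only if either $Z$ is discrete, or $\D$ is convexly $\sigma$-compact and contains all compactly supported lotteries.
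\item It holds on $\D$ with bounded Borel utilities if and only if either $Z$ is countable, or $Z$ is compact and $\D=\PP$.
\item It holds on $\D$ with bounded continuous utilities if and only if either $Z$ is discrete, or $Z$ is compact and $\D=\PP$.
\end{enumerate}
\end{thm}

Thus, when $Z$ is uncountable, the setting of \cite{DMO} is the only one in which the axioms guarantee bounded Borel utilities. For bounded utilities on countable discrete spaces, see also \cite[Proposition 2]{Evren} and \cite[Theorem 2.6]{Leonetti}.

On convexly $\sigma$-compact domains we have an exact characterization. Call $\succsim$ \emph{convexly continuous} if its intersection with $K\times K$ is closed for every compact convex $K\subseteq \D$. Let $W(\D)$ be the vector space of Borel utility functions $u$ such that $p\mapsto \E_p[u]$ is continuous on every such $K$. For $U\subseteq W(\D)$, let $\langle\, U\,\rangle$ be the $\sigma(W(\D),\mathrm{span}\,\D)$-closed convex cone generated by $U\cup\{e,-e\}$.

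\begin{thm}\label{thm:positive}
Let $\D$ be a convexly $\sigma$-compact domain. A binary relation on $\D$ is a convexly continuous preorder satisfying the independence axiom if and only if it is represented by some $U\subseteq W(\D)$. In addition, if $V\subseteq W(\D)$ represents the same relation, then $\langle\, U\,\rangle=\langle\, V\,\rangle$.
\end{thm}

For $Z$ compact and $\D=\PP$, this is the theorem of \cite{DMO}. For $Z$ locally compact and compactly supported lotteries, it gives the continuous utilities of \cite{Evren}. For $Z$ countable and discrete and $\D=\Delta$, it gives the representation of \cite[Theorem 2.3]{Leonetti}.

Now let $\trianglerighteq$ be a partial order on $Z$ with closed graph. A preference is \emph{monotone} if $z\trianglerighteq z'$ implies $e_z\succsim e_{z'}$. An \emph{antichain} is a set of pairwise incomparable outcomes. Subsets of $\R^d$ carry the coordinatewise order.

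\begin{thm}\label{thm:monotone}
Let $\trianglerighteq$ be a closed partial order on $Z$.
\begin{enumerate}[label={\rm (\roman*)}]
\item If every antichain is countable, then every monotone preference on every domain is represented by a set of bounded increasing Borel functions.
\item If there is an uncountable antichain, then there is a monotone preference on $\Delta$ which is not represented by any set of universally measurable functions.
\item If $Z=\R^d$ with $d\ge 2$, then there is a monotone preference on $\PP$ which is not represented by any set of Borel utility functions.
\end{enumerate}
\end{thm}

Item (ii) applies to $Z=[0,1]^2$. With one good, continuity of the utilities is recovered as well.

\begin{thm}\label{thm:money}
Let $Z=[0,1]$. A binary relation on $\Delta$ is a monotone preference if and only if it is represented by a set of continuous increasing functions.
\end{thm}

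Section \ref{sec:dual} contains the duality arguments and the proof of Theorem \ref{thm:positive}. Section \ref{sec:cones} contains the main construction, Theorem \ref{thm:construction}. The remaining proofs are in Section \ref{sec:proofs}.

\section{Dual pairs}\label{sec:dual}

Fix a domain $\D$ and a compact metrizable space $\hZ$ containing $Z$ as a dense subspace, so that $Z$ is a $G_\delta$ subset of $\hZ$. Let $M$ be the space of finite signed Borel measures on $\hZ$, endowed with the weak$^\star$-topology $\sigma(M,C(\hZ))$. We write $\|\mu\|$ for the total variation norm and $\mu(f)$ for $\int f\,d\mu$. The set $\hP$ of probability measures in $M$ is compact, and $\PP$ is the topological subspace of those concentrated on $Z$. Since $\D$ is a face,
$$
X:=\mathrm{span}\,\D=\{\mu \in M: |\mu|\le cp \text{ for some } c\ge 0,\ p \in \D\}
$$
and $X\cap \hP=\D$. In particular, a nonzero $\mu \in X$ with $\mu(e)=0$ is a positive multiple of the difference of the lotteries $\mu^+/\|\mu^+\|$ and $\mu^-/\|\mu^-\|$, both of which belong to $\D$.

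The next lemma is standard, cf. \cite{DMO, Leonetti}.

\begin{lem}\label{lem:cone}
Let $\succsim$ be a preorder on $\D$ satisfying the independence axiom, and set
$$
C:=\{\lambda(p-q): \lambda\ge 0,\ p\succsim q\}.
$$
Then $C$ is a convex cone, and $p\succsim q$ if and only if $p-q \in C$. If $\succsim$ is a preference, then $p\succsim q$ if and only if $\phi(p)\ge \phi(q)$ for all norm continuous linear $\phi: X\to \R$ which are nonnegative on $C$.
\end{lem}
\begin{proof}
If $p\succsim q$ and $r\succsim s$, then $\alpha p+(1-\alpha)r\succsim \alpha q+(1-\alpha)r\succsim \alpha q+(1-\alpha)s$, so $C$ is convex. If $p-q=\lambda(r-s)$ with $\lambda>0$ and $r\succsim s$, then
$$
\frac{p+\lambda s}{1+\lambda}=\frac{q+\lambda r}{1+\lambda}\succsim \frac{q+\lambda s}{1+\lambda},
$$
hence $p\succsim q$. Now let $\succsim$ be a preference, and let $\mu_i \in C$ converge in norm to a nonzero $\mu \in X$. For large $i$ we have $\mu_i^+/\|\mu_i^+\|\succsim \mu_i^-/\|\mu_i^-\|$, and these lotteries converge in norm to the corresponding ones for $\mu$. Therefore $C$ is norm closed in $X$, and the Hahn--Banach theorem applies.
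\end{proof}

\begin{rmk}\label{rmk:countable}
For $\phi$ as above, $u(z):=\phi(e_z)$ is bounded and $\phi(p)=\E_p[u]$ for all $p\in \Delta$. If $Z$ is countable, then $\Delta$ is norm dense in $\D$, so this identity holds on $\D$. Hence, for countable $Z$, every preference on every domain is represented by bounded functions.
\end{rmk}

We will use the Krein--\v{S}mulian theorem in the following form \cite[IV.6.4]{Schaefer}. If $F$ is a Fr\'echet space with a base $(V_n)$ of neighborhoods of $0$, then a convex subset of $F'$ is $\sigma(F',F)$-closed provided that its intersection with each polar $V_n^\circ$ is.

\begin{proof}[Proof of Theorem \ref{thm:positive}]
The \textsc{If} part is immediate from the definition of $W(\D)$. For the \textsc{Only If} part, write $\D=\bigcup_{n\ge 1}K_n$ with each $K_n$ nonempty, compact, and convex. Taking convex hulls of finite unions, we may assume that $(K_n)$ is increasing. Define
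$$
B_n:=\{\mu \in M: -np\le \mu\le np \text{ for some }p \in K_n\}.
$$
These sets are compact, metrizable, and absolutely convex. Moreover, $2B_n\subseteq B_{2n}$ and $X=\bigcup_n B_n$.

\begin{claim}\label{claim:closed}
Each $C\cap B_n$ is closed.
\end{claim}
\begin{proof}
The set $K:=\{q \in \hP: q\le 2p \text{ for some }p \in K_n\}$ is a compact convex subset of $\D$. Let $\mu_i \in C$ converge to $\mu$, with $|\mu_i|\le np_i$ and $p_i \in K_n$. We may assume that $p_i\to p$. Both $p_i+\mu_i/n$ and $p_i$ belong to $K$, and $p_i+\mu_i/n\succsim p_i$ by Lemma \ref{lem:cone}. Hence $p+\mu/n\succsim p$, so that $\mu \in C$.
\end{proof}

\begin{claim}\label{claim:absorb}
Each nonempty compact convex $K\subseteq \D$ is contained in some $B_m$.
\end{claim}
\begin{proof}
By Baire's theorem, some $K\cap K_n$ has an interior point $p_0$ relative to $K$. By compactness, there is $t \in (0,1)$ such that $(1-t)p_0+tK\subseteq K_n$. Then $K\subseteq B_m$ for $m\ge \max\{n,1/t\}$.
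\end{proof}

Endow $C(\hZ)$ with the seminorms
$$
\|f\|_n:=\max_{\mu \in B_n}\mu(f)=n\max_{p \in K_n}\E_p[|f|].
$$
They separate points because $Z$ is dense in $\hZ$, so the completion $F$ is a Fr\'echet space. The sets $\{\|f\|_n\le 1\}$ form a base of neighborhoods of $0$. Since $\|f\|_n\le n\|f\|_\infty$, their polars consist of measures, and they are the sets $B_n$ by the bipolar theorem. Thus $F'=X$, and $\sigma(X,F)$ agrees with the topology of $M$ on each $B_n$. By Claim \ref{claim:closed} and the Krein--\v{S}mulian theorem, $C$ is $\sigma(X,F)$-closed. Therefore $p\succsim q$ if and only if $\phi(p)\ge \phi(q)$ for all $\phi \in F$ which are nonnegative on $C$.

Fix $\phi \in F$ and a sequence $(f_k)$ in $C(\hZ)$ converging to $\phi$. It is Cauchy in $L^1(p)$ for every $p \in \D$. Taking $p=e_z$, we see that it converges pointwise on $Z$ to a Borel function $u$. It follows that $f_k\to u$ in each $L^1(p)$, so that $\phi(p)=\E_p[u]$ for all $p \in \D$. By Claim \ref{claim:absorb}, $\E_p[f_k]\to \E_p[u]$ uniformly on each compact convex subset of $\D$. Hence $u \in W(\D)$, which proves the representation.

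Lastly, if $U\subseteq W(\D)$ represents $\succsim$, then $C$ is the dual cone of $U\cup \{e,-e\}$ in the dual pair $(X,W(\D))$. By the bipolar theorem, $\langle\,U\,\rangle$ is the dual cone of $C$, which does not depend on $U$.
\end{proof}

\section{Cones of Lotteries}\label{sec:cones}

We call the elements of $\hP\setminus \D$ \emph{missing lotteries}. They may charge the points of $\hZ\setminus Z$. Recall that, if $\psi: \hZ\to [0,\infty]$ is lower semicontinuous, then $\{\nu \in \hP: \nu(\psi)\le c\}$ is closed and convex for each $c\in \R$.

The first lemma adapts the kernel argument used for $\sigma$-ideals generated by closed sets, cf. \cite{Solecki}.

\begin{lem}\label{lem:kernel}
Suppose that $\D$ is analytic and not convexly $\sigma$-compact. Then there is a nonempty countable set $\mathscr{N}$ of missing lotteries with the following property\emph{:} if $\psi: \hZ\to [0,\infty]$ is lower semicontinuous and $p(\psi)<\infty$ for all $p \in \D$, then $\nu(\psi)<\infty$ for some $\nu \in \mathscr{N}$.
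\end{lem}
\begin{proof}
Let $\pi: S\to \D$ be a continuous surjection from a Polish space, and fix a countable base of $S$. Call a set \emph{small} if it is covered by countably many compact convex subsets of $\D$. Let $O$ be the union of the basic open sets $V$ for which $\pi(V)$ is small. Then $\pi(O)$ is small, so the closed set $S_0:=S\setminus O$ is nonempty.

If a basic open set $V$ meets $S_0$, then $\pi(V\cap S_0)$ is not small, since otherwise $\pi(V)$ would be small and $V\subseteq O$. Its closed convex hull in $\hP$ is compact, hence it contains a missing lottery $\nu_V$. Let $\mathscr{N}$ be the set of these $\nu_V$.

Given $\psi$, the closed sets $\{s \in S_0: \pi(s)(\psi)\le k\}$, with $k \in \N$, cover $S_0$. By Baire's theorem, one of them contains a nonempty set $V\cap S_0$. Then $\nu_V(\psi)\le k$.
\end{proof}

The second lemma is well known, cf. \cite{Christensen}. We identify the power set of $\N$ with the Cantor space $2^{\N}$ and set $I_k:=\{j \in \N: j\ge k\}$.

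\begin{lem}\label{lem:charge}
If $m: 2^{\N}\to [0,1]$ is finitely additive and Borel, then $\lim_k m(I_k)=0$.
\end{lem}
\begin{proof}
The map $m'(A):=\lim_k m(A\cap I_k)$ is Borel, finitely additive, and invariant under finite changes of $A$. By the topological zero-one law \cite[Theorem 8.47]{Kechris}, it equals a constant $c$ on a comeager set $G$. For $r \in \{2,3\}$ and $i<r$, the map $x\mapsto x^{-1}(i)$ from $r^{\N}$ to $2^{\N}$ is continuous and open, so the preimage of $G$ is comeager. Hence $\N$ can be partitioned into two members of $G$, and also into three. Thus $2c=m'(\N)=3c$, and $m'(\N)=0$.
\end{proof}

We come to the main construction. Each term of the series below is small, because it is an infimum which can be approached by sending an index to infinity. This makes the preorder continuous. A Borel utility function, however, has to average over that index in a countably additive way, and this makes it large.

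\begin{thm}\label{thm:construction}
Let $\mathscr{N}$ be a nonempty countable set of missing lotteries, and consider two cases\emph{:}
\begin{enumerate}[label={\rm (\arabic*)}]
\item $Z$ is uncountable, and $W$ is the set of Borel utility functions for $\D$\emph{;}
\item $Z$ is not discrete, and $W$ is the set of continuous utility functions for $\D$.
\end{enumerate}
In either case there is a preference $\succsim$ on $\D$ with the following property. If $U\subseteq W$ represents $\succsim$, then there are a positive affine transformation $u$ of a member of $U$ and a lower semicontinuous $\psi: \hZ\to [0,\infty]$ such that
$$
\psi\le u \,\text{ on }Z
\quad \text{ and }\quad
\nu(\psi)=\infty \,\text{ for all }\nu \in \mathscr{N}.
$$
\end{thm}
\begin{proof}
Let $T:=2^{\N}$ in case (1), and $T:=\{\emptyset\}\cup \{I_k: k \in \N\}\subseteq 2^{\N}$ in case (2). Let $Y_0$ be the one-point compactification of $(T\setminus \{\emptyset\})\times \N$. In case (1) it is compact, metrizable, and zero-dimensional, so it embeds in $2^{\N}$. In case (2) it is a convergent sequence together with its limit.

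\begin{claim}\label{claim:Y}
There is a homeomorphic copy $Y\subseteq Z$ of $Y_0$ such that, for each $\nu \in \mathscr{N}$, the restriction $\nu\upharpoonright Y^c$ of $\nu$ to $\hZ\setminus Y$ does not belong to $X$.
\end{claim}
\begin{proof}
The space $Z$ contains uncountably many copies of $Y_0$ with pairwise finite intersections. In case (1), use a copy of $2^{\N}\times 2^{\N}$ in $Z$. In case (2), use an uncountable almost disjoint family of subsequences of an injective convergent sequence. If two of these copies $Y_1,Y_2$ both failed for the same $\nu$, then
$$
\nu\le \nu\upharpoonright Y_1^c+\nu\upharpoonright Y_2^c+\nu\upharpoonright (Y_1\cap Y_2) \in X,
$$
which gives $\nu \in \D$. So only countably many copies fail.
\end{proof}

Let $a \in Y$ be the point at infinity, let $y_n(A) \in Y$ correspond to $(A,n)$, and set $y_n(\emptyset):=a$. Each $y_n: T\to Y$ is continuous. For $n,j \in \N$, the set $\{y_n(A): A \in T,\ j \in A\}$ is clopen in $Y$. Extend its indicator function to a continuous $f_{n,j}: \hZ\to [0,1]$.

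Let $(\nu_n)_{n \in \N}$ list each element of $\mathscr{N}$ infinitely many times, and set
$$
G_n:=\{g \in C(\hZ): g\ge 0,\ g=0 \text{ on }Y,\ \nu_n(g)=1\}.
$$
This set is nonempty by Claim \ref{claim:Y}. Let $(g_{n,j})_{j \in \N}$ be a uniformly dense sequence in it. Then
\begin{equation}\label{eq:inf}
\forall \mu \in X,\ \forall n \in \N, \quad \inf\nolimits_j |\mu|(g_{n,j})=0.
\end{equation}
Indeed, if the infimum were $\varepsilon>0$, then $|\mu|(g)\ge \varepsilon \nu_n(g)$ for all continuous $g\ge 0$ vanishing on $Y$. By regularity, $|\mu|\ge \varepsilon\, \nu_n\upharpoonright Y^c$, against Claim \ref{claim:Y}.

Set $h_{n,j}:=2^{-n}f_{n,j}+g_{n,j}$ and, for $\mu \in X$,
$$
\Phi_n(\mu):=\inf_{j \in \N} \mu(h_{n,j}), \qquad \Phi(\mu):=\sum_{n \in \N}\Phi_n(\mu).
$$
By \eqref{eq:inf} we have $\Phi_n(\mu)\le 2^{-n}\|\mu\|$, so the series converges in $[-\infty,\infty)$. Define
$$
p\succsim q \quad \Longleftrightarrow \quad \Phi(p-q)\ge 0.
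$$

\begin{claim}\label{claim:pref}
$\succsim$ is a preference on $\D$.
\end{claim}
\begin{proof}
The map $\Phi$ is superadditive and positively homogeneous, with $\Phi(0)=0$. Hence $\succsim$ is a preorder satisfying the independence axiom. On the set $\{\mu \in X: \|\mu\|\le c\}$ we have
$$
\Phi(\mu)=\inf_{\ell \in \N}\Big(2^{-\ell}c+\sum_{n\le \ell}\Phi_n(\mu)\Big).
$$
Each $\Phi_n$ is an infimum of continuous functions, so $\Phi$ is upper semicontinuous on this set. Taking $c=2$, we conclude that $\succsim$ is closed.
\end{proof}

Let $b:=y_0(\N)$. All the $h_{n,j}$ vanish at $a$, and $h_{n,j}(b)$ is $1$ for $n=0$ and $0$ otherwise. Thus $\Phi(\mu+se_a+te_b)=\Phi(\mu)+t$ for all real $s,t$. In particular, $e_a\succsim e_b$ fails.

Suppose now that $U\subseteq W$ represents $\succsim$. Then some $u \in U$ satisfies $u(b)>u(a)$, and we normalize it so that $u(a)=0$ and $u(b)=1$. It follows that
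\begin{equation}\label{eq:dom}
\mu(u)\ge \Phi(\mu) \quad \text{for all finitely-supported }\mu \in X.
\end{equation}
To see this, suppose that $t:=\Phi(\mu)$ is finite, and choose $s$ so that $\mu':=\mu+se_a-te_b$ has total mass zero. Then $\Phi(\mu')=0$, hence $\mu' \in C$ and $\mu(u)-t=\mu'(u)\ge 0$.

For $A \in T$ and $n,j\in \N$, put
$$
m_n(A):=2^nu(y_n(A)), \qquad w_{n,j}:=m_n(I_j)-m_n(I_{j+1}).
$$

\begin{claim}\label{claim:w}
For each $n$, we have $w_{n,j}\ge 0$ for all $j$, and $\sum_j w_{n,j}=1$.
\end{claim}
\begin{proof}
Applying \eqref{eq:dom} to a finite sum $\sum_i c_ie_{y_n(A_i)}$, with $c_i\in \R$ and $A_i \in T$, we get
$$
\sum\nolimits_i c_i\,m_n(A_i)\ge \inf\nolimits_j \sum\nolimits_i c_i\mathbf{1}_{A_i}(j).
$$
Therefore $m_n(\N)=1$, $m_n(\emptyset)=0$, and $w_{n,j}\ge 0$. It remains to show that $m_n(I_k)\to 0$. In case (2) this holds because $m_n$ is continuous and $I_k\to \emptyset$. In case (1), the displayed inequality also shows that $m_n$ is nonnegative and finitely additive. Since $m_n$ is Borel, Lemma \ref{lem:charge} applies.
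\end{proof}

Define $\psi:=\sum_{n,j}w_{n,j}\,g_{n,j}$, which is lower semicontinuous on $\hZ$. For $\nu \in \mathscr{N}$, Claim \ref{claim:w} gives
$$
\nu(\psi)\ge \sum_{n:\, \nu_n=\nu}\,\sum_j w_{n,j}=\infty.
$$
Lastly, fix $z \in Z$ and $\ell \in \N$, and consider
$$
\mu:=e_z-\sum_{n,j\le \ell}2^ng_{n,j}(z)\left(e_{y_n(I_j)}-e_{y_n(I_{j+1})}\right).
$$
Then $\mu(h_{n,j})$ equals $h_{n,j}(z)-g_{n,j}(z)$ if $n,j\le \ell$, and $h_{n,j}(z)$ otherwise. All these numbers are nonnegative, so $\Phi(\mu)\ge 0$. By \eqref{eq:dom},
$$
u(z)\ge \sum_{n,j\le \ell}w_{n,j}\,g_{n,j}(z).
$$
Letting $\ell\to \infty$, we obtain $u(z)\ge \psi(z)$.
\end{proof}

\section{Proof of Main Results}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The \textsc{If} part follows from Remark \ref{rmk:countable} and Theorem \ref{thm:positive}. Conversely, suppose that $Z$ is uncountable and $\D$ is not convexly $\sigma$-compact. Take $\mathscr{N}$ from Lemma \ref{lem:kernel}, and the preference given by case (1) of Theorem \ref{thm:construction}. A representation by Borel utility functions would give $u$ and $\psi$ with $p(\psi)\le \E_p[u]<\infty$ for all $p \in \D$, and $\nu(\psi)=\infty$ for all $\nu \in \mathscr{N}$. This contradicts the choice of $\mathscr{N}$.
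\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:variants}]
\textsc{If part.} A discrete Polish space is countable, so the discrete and countable cases follow from Remark \ref{rmk:countable}. Suppose that $\D$ is convexly $\sigma$-compact and contains all compactly supported lotteries. The lotteries on a compact $L\subseteq Z$ form a compact convex subset of $\D$, so each $u \in W(\D)$ is continuous on $L$. Since $Z$ is metrizable, $u$ is continuous, and Theorem \ref{thm:positive} applies. This includes the case where $Z$ is compact and $\D=\PP$, in which $u$ is also bounded.

\textsc{Only If part.} For (i), let $Z$ be nondiscrete. The previous proof, with case (2) in place of case (1), shows that $\D$ must be convexly $\sigma$-compact. If a compactly supported $\nu \in \PP$ were missing, we could apply case (2) with $\mathscr{N}=\{\nu\}$. This would give a continuous $u\ge 0$ with $\nu(u)=\infty$, which is impossible.

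For (ii) and (iii), there is a missing lottery $\nu$ unless $Z$ is compact and $\D=\PP$. Apply case (1), respectively case (2), with $\mathscr{N}=\{\nu\}$. If the resulting $u$ were bounded by $c$, then the closed set $\{\psi\le c\}$ would contain $Z$, and hence $\hZ$. This contradicts $\nu(\psi)=\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:examples}]
A function which is integrable with respect to every lottery is bounded, so (i) follows from Theorem \ref{thm:variants}(ii). For the rest, note that a compact convex set of lotteries is closed under countable convex combinations.

(ii) The domain $\Delta$ is analytic. By the previous observation, the members of a compact convex subset of $\Delta$ are supported on a common finite set. Hence $\Delta$ is not convexly $\sigma$-compact if $Z$ is uncountable.

(iii) The sets $\{p: p([-n,n])=1\}$ and $\{p: \int |z|\,dp\le n\}$ are compact and convex, which gives the positive statements. The domain $\D$ of lotteries with all moments finite is Borel. Let $K_1,K_2,\ldots$ be nonempty compact convex subsets of it. Then $c_n:=\sup_{p \in K_n}\int |z|^{n+1}dp$ is finite, again by the observation above. Choose $z_n>\max\{2,c_n\}$, and let $p$ give mass $z_n^{-n}$ to $z_n$ for each $n\ge 1$ and the remaining mass to $0$. Then $p \in \D$ and $\int |z|^{n+1}dp\ge z_n>c_n$ for all $n$. Hence $p\notin \bigcup_n K_n$, and Theorem \ref{thm:main} applies.
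\end{proof}

We turn to monotone preferences. The next lemma is an elementary case of a dichotomy of Harrington, Marker, and Shelah \cite{HMS}.

\begin{lem}\label{lem:chains}
Let $\trianglerighteq$ be a closed partial order on $Z$. Then either $Z$ is a countable union of closed chains, or it contains an antichain homeomorphic to $2^{\N}$.
\end{lem}
\begin{proof}
Let $O$ be the union of the open sets which are covered by countably many chains. Then $O$ is itself so covered. The closure of a chain is a chain, so we are done if $O=Z$. Otherwise, each nonempty relatively open subset of the closed set $Z\setminus O$ contains two incomparable points. Since incomparability is an open relation, it contains two nonempty relatively open sets of small diameter, together with their closures, such that each point of one closure is incomparable with each point of the other. Iterating gives a Cantor scheme whose limit set is an antichain.
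\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:monotone}\emph{(i)}]
Let $\phi$ be as in Lemma \ref{lem:cone}, so that $u(z):=\phi(e_z)$ is bounded and increasing. It is enough to show that $u$ is Borel and $\phi(p)=\E_p[u]$ for all $p \in \D$.

By Lemma \ref{lem:chains}, $Z$ is a countable union of closed chains. An upper set in such a chain is relatively open once its least element, if any, is removed. Hence $u$ is Borel.

Fix $p \in \D$ and $\varepsilon>0$. By inner regularity, $p$ is a norm convergent convex combination $\sum_k \alpha_kp_k$ with $\alpha_k>0$, where each $p_k \in \D$ is concentrated on a compact chain $L_k$ on which $u$ oscillates by at most $\varepsilon$. This chain has a least element $s_k$ and a greatest element $t_k$. Each simple lottery $r$ on $L_k$ satisfies $e_{t_k}\succsim r\succsim e_{s_k}$, and so does $p_k$ by continuity. Thus both $\phi(p_k)$ and $\E_{p_k}[u]$ lie in $[u(s_k),u(t_k)]$. Summing over $k$, we get $|\phi(p)-\E_p[u]|\le \varepsilon$.
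\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:monotone}\emph{(ii)}]
The source of nonmeasurability is the same as in the Banach--Tarski paradox, cf. \cite{TW}. Let $\Gamma$ be the free group on $\gamma_1,\gamma_2$, with word length $|\cdot|$, and let $H$ be its profinite completion, with Haar probability measure $\lambda$. Then $H$ is compact, metrizable, and zero-dimensional. Since $\Gamma$ is residually finite, it acts freely on $H$ by left translations, which preserve $\lambda$.

By Lemma \ref{lem:chains}, we may identify the topological sum $Q:=(H\times \{1,2\})\sqcup \{a,b\}$ with a compact antichain of $Z$. For a function $v$ on $Q$ and $y \in H$, set
$$
Dv(y):=\sum\nolimits_{i=1}^2\big(v(y,i)-v(\gamma_iy,i)\big).
$$
Let $V$ be the set of all $v: Q\to [0,1]$ such that $v(a)=0$, $v(b)=1$, and $\inf_y Dv(y)>1/2$.

This set is nonempty. Indeed, regard $(y,i)$ as an edge joining $y$ and $\gamma_i^{-1}y$, so that each orbit becomes a $4$-regular tree. Orient each tree towards a chosen end. Let $v(y,i)$ be $1$ if the edge $(y,i)$ points to $y$, and $0$ otherwise. Then $Dv(y)$ is the in-degree of $y$ minus $2$, which is $1$.

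A \emph{bracket} is a pair $(g,f)$ of locally constant functions $Q\to [0,1]$ such that $g\le v\le f$ for some $v \in V$.

\begin{claim}\label{claim:refine}
For each bracket $(g,f)$ and $x \in Q$, there is a bracket $(g',f')$ such that $g\le g'\le f'\le f$ and $g'(x)=f'(x)$.
\end{claim}
\begin{proof}
It is enough to find $v' \in V$ between $g$ and $f$ which is constant on a clopen neighborhood of $x$. We can then redefine $g$ and $f$ to be that constant there.

Pick $v \in V$ between $g$ and $f$. If $x \in \{a,b\}$, take $v'=v$. Otherwise, let $x=(y_0,i_0)$, write $\inf Dv=1/2+\eta$, and fix an integer $R>2/\eta$. Choose a locally constant $h$ between $g$ and $f$ which agrees with $v$ on the finite set $\{(\gamma y_0,i): |\gamma|\le R+1,\ i=1,2\}$. Choose a clopen neighborhood $O$ of $y_0$ such that $h(\gamma y,i)=h(\gamma y_0,i)$ for all $y \in O$, $|\gamma|\le R+1$, and $i=1,2$. Then $Dh\ge 1/2+\eta$ on $\gamma O$ whenever $|\gamma|\le R$. With $\inf \emptyset=\infty$, define
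$$
\chi(y):=\max\left\{0,\ 1-R^{-1}\inf\{|\gamma|: y \in \gamma O\}\right\},
$$
so that $|\chi(\gamma_iy)-\chi(y)|\le 1/R$. Set $v'(y,i):=\chi(y)h(y,i)+(1-\chi(y))v(y,i)$, and $v':=v$ on $\{a,b\}$. Then $g\le v'\le f$, the function $v'$ is constant on $O\times \{i_0\}$, and
$$
Dv'\ge \chi\, Dh+(1-\chi)\,Dv-2/R\ge 1/2+\eta-2/R.
$$
Hence $v' \in V$.
\end{proof}

Let $F\subseteq Z$ be finite. Call $u: F\to [0,1]$ \emph{admissible} if it is increasing and there is a bracket $(g,f)$ such that, for all $z \in F$ and $x \in Q$,
\begin{equation}\label{eq:adm}
z\trianglerighteq x \implies u(z)\ge f(x), \qquad x\trianglerighteq z \implies u(z)\le g(x).
\end{equation}
In that case $u$ agrees on $F\cap Q$ with a member of $V$. The empty function is admissible, and so are the restrictions of admissible functions.

\begin{claim}\label{claim:extend}
An admissible function on $F$ has an admissible extension to $F\cup \{z\}$, for each $z \in Z\setminus F$.
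\end{claim}
\begin{proof}
If $z \in Q$, refine the bracket at $z$ by Claim \ref{claim:refine}. This preserves \eqref{eq:adm} on $F$, and we set $u(z):=f'(z)=g'(z)$. The extension is increasing by \eqref{eq:adm}, and it satisfies \eqref{eq:adm} at $z$ because $Q$ is an antichain.

If $z\notin Q$, then $z$ cannot be both above and below points of $Q$. If no point of $Q$ is above $z$, set $u(z):=\min(\{1\}\cup \{u(z'): z' \in F,\ z'\trianglerighteq z\})$. By transitivity, the extension is increasing and satisfies \eqref{eq:adm} with the same bracket. The other case is symmetric.
\end{proof}

For $p,q \in \Delta$, define $p\succsim q$ if $\E_p[u]\ge \E_q[u]$ for all admissible $u$ on a finite set $F$ containing both supports. By Claim \ref{claim:extend}, the choice of $F$ is irrelevant. Hence $\succsim$ is a monotone preorder satisfying the independence axiom.

To prove that it is closed, let $p_n\to p$ and $q_n\to q$ in $\Delta$, and suppose that $\E_p[u]<\E_q[u]$ for an admissible $u: F\to [0,1]$ with bracket $(g,f)$. Since the order is closed, the points $z \in F$ have disjoint open neighborhoods $O_z$ such that:
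\begin{enumerate}[label={\rm (\alph*)}]
\item a point of $O_z$ is above a point of $O_{z'}$ only if $z\trianglerighteq z'$;
\item no point of $O_z$ is above a point of the compact set $\{f>u(z)\}$, or below a point of the compact set $\{g<u(z)\}$.
\end{enumerate}
The function which equals $u(z)$ on $O_z$ is then admissible on every finite subset of $\bigcup_z O_z$. By Claim \ref{claim:extend}, there is an admissible $u_n$ on the union of the supports of $p_n$ and $q_n$ which takes the value $u(z)$ at the points lying in $O_z$. Weak convergence gives $p_n(O_z)\to p(\{z\})$ and $q_n(O_z)\to q(\{z\})$ for $z \in F$, and the remaining masses tend to $0$. Therefore $\E_{p_n}[u_n]<\E_{q_n}[u_n]$ for large $n$, so that $p_n\succsim q_n$ fails. Thus $\succsim$ is a preference.

By construction, $e_a\succsim e_b$ fails, $e_b\succsim e_z\succsim e_a$ for all $z \in Z$, and
$$
\sum\nolimits_{i=1}^2\left(e_{(y,i)}-e_{(\gamma_iy,i)}\right)-\tfrac12(e_b-e_a) \in C \quad \text{for all }y \in H.
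$$
So every representing set contains a function $u$ which, after normalization, satisfies $0\le u\le 1$ and $Du\ge 1/2$. If $u$ were universally measurable, the invariance of $\lambda$ would give $\int Du\,d\lambda=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:monotone}\emph{(iii)}]
We repeat case (1) of Theorem \ref{thm:construction} with $\D=\PP$, $\hZ=[-\infty,\infty]^d$, and $\mathscr{N}=\{e_{(\infty,\ldots,\infty)}\}$. Choose $Y$ inside the antichain $\{(t,1-t,0,\ldots,0): t \in [0,1]\}$. By Nachbin's theorem \cite{Nachbin}, a continuous increasing $[0,1]$-valued function on a closed subset of a compact ordered space has a continuous increasing $[0,1]$-valued extension. So each $f_{n,j}$ can be chosen increasing.

The proof of Theorem \ref{thm:construction} used only two properties of the functions $g_{n,j}$, namely $g_{n,j} \in G_n$ and \eqref{eq:inf}. Both hold for $g_{n,j}(z):=\min\{1,(z_1-j-1)^+\}$. With these choices all the $h_{n,j}$ are increasing, so $\succsim$ is monotone. As in the proof of Theorem \ref{thm:variants}(ii), a Borel representation would contain an unbounded function, which cannot be a utility function for $\PP$.
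\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:money}]
The \textsc{If} part is clear. For the converse, we may assume that not all lotteries are indifferent. Let $U$ be the set of all functions $u$ with $u(0)=0$ and $u(1)=1$ such that $\mu(u)\ge 0$ for all $\mu \in C$. Its members are increasing, and it represents $\succsim$ by Theorem \ref{thm:monotone}(i). It is convex and compact in the topology of pointwise convergence. It is enough to show that its continuous members are dense in it.

For $t \in [0,1]$ and $k\ge 1$, set $t_k^+:=\min\{1,t+1/k\}$ and $t_k^-:=\max\{0,t-1/k\}$. The jump $J_t(u):=\inf_k (u(t_k^+)-u(t_k^-))$ is affine and upper semicontinuous on $U$. Hence $O:=\{u \in U: J_t(u)<\varepsilon\}$ is convex and open for each $\varepsilon>0$.

Suppose that $O$ is not dense. By separation, there are $u_0 \in U$ and a finitely-supported $\mu$ such that $\mu(u_0)<0\le \mu(u)$ for all $u \in O$, and $\mu(e)=0$. (Multiples of $e_1$ and $e_0$ absorb the separating constant and the total mass. If $O$ is empty, take $\mu=e_0-e_1$.) With $c:=\|\mu\|/\varepsilon$, the measure $\mu+c(e_{t_k^+}-e_{t_k^-})$ is nonnegative on all of $U$. Therefore
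$$
\frac{\mu^++ce_{t_k^+}}{\|\mu^+\|+c}\succsim \frac{\mu^-+ce_{t_k^-}}{\|\mu^+\|+c}.
$$
Letting $k\to \infty$ we obtain $\mu \in C$, against $\mu(u_0)<0$.

By Baire's theorem, for each countable $E\subseteq [0,1]$, the members of $U$ which are continuous at all points of $E$ are dense. An increasing function has countably many discontinuities. So every nonempty convex open subset of $U$ contains functions $u_1,\ldots,u_n$ with pairwise disjoint sets of discontinuities, and all jumps of their average are at most $1/n$. It follows that
$$
O_\varepsilon:=\{u \in U: J_t(u)<\varepsilon \text{ for all }t\}
$$
is dense. It is also open. Indeed, if $u \in O_\varepsilon$, then $[0,1]$ is covered by the relative interiors of finitely many intervals $[t_k^-,t_k^+]$ with $u(t_k^+)-u(t_k^-)<\varepsilon$, and these inequalities define a neighborhood of $u$ inside $O_\varepsilon$. By Baire's theorem again, the set $\bigcap_{n\ge 1} O_{1/n}$ of continuous members of $U$ is dense.
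\end{proof}

\section{Concluding Remarks}

On the lotteries with finite mean over $\R$, one may prefer to ask only for continuity in the Wasserstein metric. This weaker axiom does not yield Borel utilities. To see this, let $\Phi$ be the functional from case (1) of Theorem \ref{thm:construction} for $\D=\PP$, put $\omega(z):=1+|z|$, and define $p\succsim q$ if $\Phi(\omega\cdot(p-q))\ge 0$. Wasserstein convergence of $p_n$ to $p$ implies weak convergence of $\omega p_n$ to $\omega p$, with bounded masses. So $\succsim$ is a Wasserstein-closed preorder satisfying the independence axiom. A Borel representation would contain a function $u$, normalized by $u(a)=0$ and $u(b)=\omega(b)$, such that $u/\omega$ satisfies \eqref{eq:dom}. The rest of that proof shows that $u/\omega$ is unbounded, so $u$ is not integrable for some lottery with finite mean. Hence the Lipschitz axiom of \cite{OkWeaver} cannot be weakened to Wasserstein continuity, even if all Borel utilities are admitted.

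In case (1) of Theorem \ref{thm:construction}, the Borel measurability of $u$ was used only through Lemma \ref{lem:charge}. Larson \cite{Larson} showed it to be consistent with ZFC that every universally measurable finitely additive $m: 2^{\N}\to [0,1]$ which vanishes on finite sets is zero. In such a model, Lemma \ref{lem:charge} holds for universally measurable $m$. Consequently, it is consistent that our preference on all lotteries over $\R$ is represented by no set of utility functions whatsoever.

We leave two questions open. Analyticity entered only in Lemma \ref{lem:kernel}: can it be removed from Theorem \ref{thm:main}? Secondly, for which closed partial orders on $Z$ is every monotone preference on $\PP$ represented by Borel utility functions? It is sufficient that $Z$ be compact or that all antichains be countable, whereas the statement fails for $\R^2$.

\end{document}
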